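# Unit-Norm Random Features for Polynomial Kernels: From the Circle to the Quaternions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spherical Random Fourier (SRF) features approximate the kernel $(1-\|\mathbf x-\mathbf y\|^2/a^2)^p$ on the unit sphere in $\mathbb R^d$, with a bias that persists however many features are drawn. We ask how far this bias can be lowered if the features keep unit norm. Fix $a\ge2$ and let $p\to\infty$. When $d/p\to\infty$, we find the optimal integrated squared bias over all features $e^{i\theta(\mathbf x)}$, with arbitrary measurable random phases $\theta$. It is asymptotic to $2/7$ of the SRF bound, and linear phases attain it. Replacing the circle by the unit quaternions changes the answer. We construct four-coordinate unit features whose bias is at most $e^{-cp}$ in every dimension, and whose variance is asymptotically no larger than that of Gaussian Fourier features. For $a\ge7/3$, three coordinates already give exponentially small bias.

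## 1 Introduction

Random features replace a kernel by an inner product of short vectors, so that a nonlinear model can be trained with a linear solver. The Fourier features of Rahimi and Recht [1] are built from pairs $(\cos\langle\mathbf w,\mathbf x\rangle,\sin\langle\mathbf w,\mathbf x\rangle)$. Each pair is a unit vector, so the kernel estimate is positive semidefinite, exact on the diagonal, and an average of bounded terms.

Pennington, Yu and Kumar [2] studied such features for the polynomial kernel on $\mathcal S^{d-1}$,

$$K(z)=\Big(1-\frac{z^2}{a^2}\Big)^p,\qquad z=\|\mathbf x-\mathbf y\|,\quad a\ge2 .$$

They showed that no frequency distribution reproduces $K$, and fitted an approximation $\hat K$ instead. To leading order in $p$, their bound on its error is

$$L=\frac12\int_0^2[\hat K(z)-K(z)]^2\,dz\le\frac{105}{4096}\sqrt{\frac\pi2}\,\frac a{p^{5/2}}. \tag{1}$$

They proposed data-adaptive sampling as a way to reduce what remains.

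The known unbiased methods give up unit norm. Polynomial sketches [3, 4] and their complex versions [5, 6] have variance bounds exponential in $p$, which recursive sketching [7] reduces to polynomial. Liu et al. [8] use signed frequency measures, at the price of an indefinite inner product. The closest lower bound is due to Daniely et al. [9], who study general circle-valued features under the name *norm-efficient*. They show that these cannot represent the linear kernel exactly when $d\ge3$. Their argument uses exact linearity and does not address approximation at high degree.

This leaves a basic question: *does the bias of SRF come from its linear phases, or from its unit norm?* We show that it comes from the circle. In Section 3.1, we prove for $p\to\infty$ and $d/p\to\infty$ that the constant $105$ in (1) can be lowered to $30$, and that no choice of phases lowers it further. On sufficiently dense data sets, even phases fitted to the data leave a bias of order $1/p$.

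In Section 3.2, we multiply Fourier features by random rotations that do not commute. Section 4 shows that the bias is then exponentially small for large $p$, using four coordinates when $a\ge2$ or three when $a\ge7/3$. Section 5 treats variance and cost.

## 2 Background: the Hermite spectrum

For functions on $\mathbb R^n$, $\|\cdot\|$ denotes the $L^2$ norm for the standard Gaussian measure, and $|\cdot|$ the pointwise Euclidean norm. The adjoint of the gradient is $\nabla^*U=\langle X,U\rangle-\operatorname{div}U$. The operator $N=\nabla^*\nabla$ multiplies Hermite polynomials of degree $j$ by $j$. We let $N^{-1/2}$ vanish on constants.

Let $F_j$ be the degree-$j$ Hermite component of $F$. If $\|F\|=1$, the weights $\|F_j\|^2$ form a probability distribution, the *spectrum* of $F$. For $\rho$-correlated standard Gaussian vectors $X,Y$,

$$E\,F(X)\overline{F(Y)}=\langle F,\rho^NF\rangle=\sum_j\|F_j\|^2\rho^j. \tag{2}$$

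By Mehler's formula, if $|F|\le1$ and $t>0$, then $e^{-tN}F$ has bounded derivatives of every order, and $|\nabla e^{-tN}F|\le(2t)^{-1/2}$. We need three more standard facts.

**Theorem 1.** *(Nelson [10]) For real $\varphi$ and $0\le\rho\le1$, $\langle\varphi,\rho^N\varphi\rangle\le\|\varphi\|_{L^{1+\rho}}^2$.*

**Lemma 1.** *If a scalar or vector-valued $\varphi$ vanishes outside a set of measure at most $\beta<1$, then $\|(N+1)^{-1/2}\varphi\|^2\le2\|\varphi\|^2/\log(1/\beta)$.*

*Proof.* Theorem 1 and Hölder's inequality, applied to each coordinate, give $\langle\varphi,\rho^N\varphi\rangle\le\beta^{(1-\rho)/2}\|\varphi\|^2$. Integrate over $\rho\in[0,1]$. □

The third fact is the Gaussian Hodge decomposition; see [11]. Write $\operatorname{curl}U=(\partial_iU_l-\partial_lU_i)_{i<l}$.

**Lemma 2.** *A bounded smooth real vector field with bounded derivatives satisfies*

$$\|U\|^2=\|N^{-1/2}\nabla^*U\|^2+\|(N+2)^{-1/2}\operatorname{curl}U\|^2 .$$

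*Proof.* Consider a Hermite component $V$ of $U$, of degree $j$. Then $\nabla^*V$ has degree $j+1$ and $\operatorname{curl}V$ has degree $j-1$. With $A=\sum_{i,l}\langle\partial_iV_l,\partial_lV_i\rangle$, integration by parts gives $\|\nabla^*V\|^2=\|V\|^2+A$ and $\|\operatorname{curl}V\|^2=j\|V\|^2-A$. Add these, divide by $j+1$, and sum over $j$. □

## 3 Unit features on the sphere

Throughout, $a\ge2$ is fixed and constants may depend on it. Put $\lambda=2/a^2\le1/2$ and $h=1-\langle\mathbf x,\mathbf y\rangle$, so that $K=(1-\lambda h)^p$.

**Definition 1.** *A* unit feature of width $k$ *is a jointly measurable random map $f:\mathcal S^{d-1}\to\mathcal S^{k-1}$. Its kernel is $\hat K(\mathbf x,\mathbf y)=E\langle f(\mathbf x),f(\mathbf y)\rangle$, and its error is*

$$L(f)=\frac12\int_0^2E_z\big[(\hat K(\mathbf x,\mathbf y)-K(z))^2\big]\,dz,$$

*where $E_z$ averages over a uniform pair at distance $z$.*

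For radial $\hat K$, this is the loss in (1). Concatenating $D/k$ independent copies of $f$ and scaling by $\sqrt{k/D}$ gives a feature map $Z:\mathcal S^{d-1}\to\mathcal S^{D-1}$.

A feature of width two has the form $e^{i\theta(\mathbf x)}$. It has the same kernel as $\sqrt2\cos(\theta(\mathbf x)+b)$ with an independent uniform shift $b$. Width two therefore covers the output of the SRF algorithm.

### 3.1 Obstructions to arbitrary phases

The plane wave $e^{i\sqrt\mu X_1}$ has a Poisson spectrum, with mean and variance $\mu$. We first show that no circle-valued function has an asymptotically narrower spectrum, even if large deviations are truncated. The truncation is needed because a small kernel error does not control the far tail of the spectrum.

For a smooth phase, the untruncated bound follows from the Poincaré inequality. A measurable function, however, can wind around singularities and need not have a smooth phase. We control this winding through the curl of the current $\operatorname{Im}(\bar g\nabla g)$, an idea from Ginzburg–Landau theory [12].

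**Proposition 1.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $n$, all $\mu\ge2$ and all measurable $F:\mathbb R^n\to\mathbb C$ with $|F|=1$,*

$$\sum_j\|F_j\|^2\min\{(j-\mu)^2,\delta^2\mu^2\}\ge\Big(1-\frac{C_\delta}{\sqrt{\log\mu}}\Big)\mu .$$

*Proof.* Write the left side as $V\mu$. We may assume that $V\le1$ and that $\mu$ is large. Constants in this proof depend only on $\delta$.

*Smoothing.* Let $\chi(t)=[4\cdot2^{-t}(1-2^{-t})]^r$. Then $0\le\chi\le1$ on $[0,\infty)$, and $\chi=1$ only at $t=1$. Choose the integer $r$ so large that $|t-1|\chi(t)\le\delta$ for all $t\ge0$. Note also that $(1-\chi(t))^2\le C\min\{(t-1)^2,\delta^2\}$.

The function $g=\chi(N/\mu)F$ is a fixed linear combination of the functions $2^{-lN/\mu}F$, $r\le l\le2r$. Hence

$$|g|\le C,\qquad|\nabla g|^2\le C\mu,\qquad\|g-F\|^2\le C/\mu,\qquad\|(N-\mu)g\|^2\le V\mu. \tag{3}$$

In particular, $\||g|^2-1\|\le C/\sqrt\mu$. Put $J=\operatorname{Im}(\bar g\nabla g)$. We estimate the three terms of Lemma 2 for $U=J$.

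*Size.* Pointwise, $|J|^2=|g|^2|\nabla g|^2-\frac14|\nabla|g|^2|^2$. By (3),

$$E|g|^2|\nabla g|^2=\langle g,Ng\rangle+O(\sqrt\mu)=\mu+O(\sqrt\mu).$$

The function $N|g|^2=2\operatorname{Re}(\bar gNg)-2|\nabla g|^2$ has norm $O(\mu)$, so

$$\|\nabla|g|^2\|^2=\langle|g|^2-1,N|g|^2\rangle=O(\sqrt\mu).$$

Thus $\|J\|=\sqrt\mu+O(1)$.

*Curl.* Fix a smooth $\psi$ on $[0,\infty)$ with $\psi(s)=1/s$ for $s\ge1/4$, and put $\tilde J=\psi(|g|^2)J$. By (3), $\|J-\tilde J\|\le C$.

Where $|g|>1/2$, the field $\tilde J$ is locally the gradient of $\arg g$, so its curl vanishes. The remaining set has measure at most $4\|g-F\|^2\le C/\mu$. Second derivatives of $g$ cancel in the curl, so $|\operatorname{curl}\tilde J|\le C|\nabla g|^2\le C\mu$ everywhere. It follows that $\|\operatorname{curl}\tilde J\|^2\le C\mu$. Applying Lemma 2 to $J-\tilde J$ and Lemma 1 to $\operatorname{curl}\tilde J$ gives

$$\|(N+2)^{-1/2}\operatorname{curl}J\|\le C\sqrt{\mu/\log\mu}.$$

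*Divergence.* We have $\nabla^*J=\operatorname{Im}(\bar g\,(N-\mu)g)$. Split this function according to whether $|g|\le1+\mu^{-1/4}$. The first part has norm at most $(1+\mu^{-1/4})\sqrt{V\mu}$. The second has norm at most $C\sqrt\mu$ and is supported on a set of measure at most $C/\sqrt\mu$. Since $N^{-1}\preceq I$ and $N^{-1}\preceq2(N+1)^{-1}$, Lemma 1 gives

$$\|N^{-1/2}\nabla^*J\|\le\sqrt{V\mu}+C\sqrt{\mu/\log\mu}.$$

Lemma 2 now yields $1\le\sqrt V+C/\sqrt{\log\mu}$. □

The coefficients of $K$ in powers of $\langle\mathbf x,\mathbf y\rangle$ form a binomial distribution, which is narrower than the Poisson distribution of the same mean. To use this, we transfer from the sphere to Gaussian space.

From now on, $\mu=\lambda p$. Let $X,X'$ be independent standard Gaussians in $\mathbb R^d$. For $u\ge0$, put

$$t=\frac{u^2}\mu,\qquad Y=e^{-t}X+\sqrt{1-e^{-2t}}\,X',\qquad z_u=\Big|\frac X{|X|}-\frac Y{|Y|}\Big| .$$

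**Lemma 3.** *Let $p\to\infty$ and $d/p\to\infty$. Uniformly for $0\le u\le\log p$,*

$$EK(z_u)=e^{-u^2}\Big[1+\frac{u^4}2\Big(\frac1\mu-\frac1p\Big)\Big]+(1+u^{12})\,o(1/p).$$

*Moreover, on an event $\Omega$ of probability $1-o(1/p)$, we have $dz_u/du=(1+o(1))a/\sqrt p$, uniformly over $\Omega$ and this range of $u$.*

The proof is a Taylor expansion, given in the Supplementary Material.

**Theorem 2.** *Fix $a\ge2$, and let $p\to\infty$ with $d/p\to\infty$. Over all unit features of width two,*

$$\inf_fL(f)=\Big(\frac{30}{4096}+o(1)\Big)\sqrt{\frac\pi2}\,\frac a{p^{5/2}}.$$

*For large $p$, every such feature also satisfies $\sup|\hat K-K|\ge c/p$, where $c>0$ is absolute.*

*Proof.* Let $c_0=\int_0^\infty e^{-2u^2}du=\frac12\sqrt{\pi/2}$. We use the test function $H(u)=(16u^4-20u^2)e^{-u^2}$. Gaussian moments give

$$\int_0^\infty H^2\,du=30c_0,\qquad\int_0^\infty H(u)\,u^4e^{-u^2}du=\frac{15}8c_0 .$$

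For $T\ge0$, with $s=\sqrt{2/(1+T)}$, they also give

$$\Psi(T):=\int_0^\infty H(u)\big(e^{-Tu^2}-e^{-u^2}\big)du=c_0(3s^5-5s^3+2)=c_0(s-1)^2(3s^3+6s^2+4s+2).$$

Thus $\Psi$ is positive away from $T=1$, tends to $2c_0$ at infinity, and is asymptotic to $\frac{15}{16}c_0(T-1)^2$ at $T=1$. For every $\eta>0$ there is therefore a $\delta>0$ such that

$$\Psi(T)\ge(1-\eta)\tfrac{15}{16}c_0\min\{(T-1)^2,\delta^2\}\qquad(T\ge0). \tag{4}$$

Given $f$, set $F(X)=f(X/|X|)$. Let $T$ take the value $j/\mu$ with probability $E_f\|F_j\|^2$. Apply Proposition 1 to each realization of $F$ and use (4). This gives, uniformly in $f$,

$$E\Psi(T)\ge(1-o(1))\frac{15c_0}{16\mu}.$$

Let $\Delta(z)=E_z\hat K-K(z)$. Then $|\Delta|\le2$, and $\int_0^2\Delta^2\le2L(f)$ by Jensen's inequality. Rotation invariance and (2) give $E\Delta(z_u)=Ee^{-Tu^2}-EK(z_u)$. Since $\int_{\log p}^\infty|H|=o(1/p)$, Lemma 3 yields

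$$\begin{aligned}\int_0^{\log p}H(u)\,E[\Delta(z_u)1_\Omega]\,du&=E\Psi(T)-\frac{15c_0}{16}\Big(\frac1\mu-\frac1p\Big)+o(1/p)\\&\ge(1-o(1))\frac{15c_0}{16p}.\end{aligned} \tag{5}$$

The left side is at most $\sup|\hat K-K|\int_0^\infty|H|$, which proves the second claim. By Cauchy–Schwarz and the substitution $z=z_u$ on $\Omega$, it is also at most

$$(1+o(1))\big(30c_0\cdot2L(f)\sqrt p/a\big)^{1/2}.$$

Comparing with (5) gives $L(f)\ge(1-o(1))\frac{15c_0}{1024}ap^{-5/2}$, the required lower bound.

For the upper bound, take Fourier features for the Gaussian kernel $\hat K(z)=\exp(-(p+\frac58)z^2/a^2)$. With $z=au/\sqrt p$, we have $p(\hat K-K)\to H(u)/32$. The inequality $0\le e^{-v}-(1-v/p)^p\le v^2e^{-v}/p$, valid for $0\le v\le p$, gives $p|\hat K-K|\le(u^2+u^4)e^{-u^2}$. By dominated convergence,

$$L\sim\frac a{2p^{5/2}}\cdot\frac{30c_0}{32^2}=\frac{15c_0}{1024}\frac a{p^{5/2}}. \qquad □$$

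Since the phases are arbitrary, the theorem also limits adaptive sampling.

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal X\subset\mathcal S^{d-1}$ be a finite $p^{-2}$-net. For large $p$, every joint distribution of phases $(\theta_{\mathbf x})_{\mathbf x\in\mathcal X}$ satisfies*

$$\max_{\mathbf x,\mathbf y\in\mathcal X}\big|E\cos(\theta_{\mathbf x}-\theta_{\mathbf y})-K(\|\mathbf x-\mathbf y\|)\big|\ge\frac c{2p}.$$

*Proof.* Extend the phases to the sphere by a nearest-neighbor rule. Since $|K'|=O(\sqrt p)$, the largest error grows by $O(p^{-3/2})$. Apply Theorem 2. □

Such nets are exponentially large in $d$. The corollary makes no claim about small data sets.

### 3.2 Quaternion Fourier features

Multiplying independent circle-valued features multiplies their kernels; see [9]. We use the same principle with rotations. Non-commuting matrices have replaced phases before, as a way to encode structured data [13]. Here their role is to supply a spectrum narrower than Poisson.

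Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the imaginary quaternions. For $X\in\mathbb R^3$, let

$$Q(X)=e^{\epsilon X}=\cos(\epsilon|X|)+\sin(\epsilon|X|)\frac X{|X|}.$$

Define rotations of $\mathbb R^4$ and $\mathbb R^3$ by $M_4(X)v=Q(X)v$ and $M_3(X)v=Q(X)v\overline{Q(X)}$.

**Lemma 4.** *Let $k\in\{3,4\}$, and let $X,Y$ be $\rho$-correlated standard Gaussians in $\mathbb R^3$. Then*

$$E[M_k(X)^TM_k(Y)]=B_k(\rho)I,$$

*where $B_k$ is entire, $B_k(1)=1$, and $|B_k|\le1$ on $[-1,1]$. Write $\log B_k(1-h)=-b_1h-b_2h^2/2+O(h^3)$.*

1. *For $k=4$ and $\epsilon^2=\log2$, we have $b_1=\frac34+\log2$ and $b_2=\frac{45}{16}-3\log2$, so $b_2/b_1>1/2$.*
2. *For $k=3$ and $\epsilon=3/5$, we have $b_1>0$ and $b_2/b_1>0.37$.*
3. *For a common value of $\epsilon$, $B_3'(1)=\frac83B_4'(1)$.*

*Proof.* The quaternion $E[\overline{Q(X)}Q(Y)]$ is invariant under conjugation by unit quaternions, so it is real. The matrix $E[M_3(X)^TM_3(Y)]$ commutes with $SO(3)$, so it is scalar.

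Give matrices the inner product $\operatorname{tr}(A^TA')/k$. By (2), $B_k$ is then the generating function of the spectrum of $M_k$. Since $M_k$ is the exponential of a skew-symmetric matrix that is linear in $X$, Duhamel's formula bounds its partial derivatives of order $n$ by $(2\epsilon)^n$. Hence $B_k^{(n)}(1)=\|\nabla^nM_k\|^2\le(12\epsilon^2)^n$. The coefficients of $B_k$ are nonnegative, so $B_k$ is entire. The Supplementary Material computes $b_1$ and $b_2$. □

Assume from now on that $k=4$ and $a\ge2$, or that $k=3$ and $a\ge7/3$, with $\epsilon$ as in Lemma 4. In both cases $\lambda<b_2/b_1$, so we can fix $\kappa$ with

$$\lambda^2/b_2<\kappa<\lambda/b_1 . \tag{6}$$

We use $m=\lceil\kappa p\rceil$ rotations. Near $h=0$, the part of $K$ that remains is $K/B_k(1-h)^m=e^{p\phi_p(h)}$, where

$$\phi_p(h)=\log(1-\lambda h)-\frac mp\log B_k(1-h).$$

By (6), $\phi_p'(0)\to\kappa b_1-\lambda<0$ and $\phi_p''(0)\to\kappa b_2-\lambda^2>0$. The remainder is thus decreasing and log-convex near zero, whereas $K$ is log-concave in $h$. The next lemma shows that this makes it exponentially close to a positive mixture of Gaussian kernels. The proof uses the saddlepoint method of Daniels [14].

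**Lemma 5.** *Let $\phi_p$ be analytic on a fixed disc about $0$ and real on the real axis, with $\phi_p(0)=0$. Suppose that $\phi_p\to\phi$ uniformly and $\phi'(0)<0<\phi''(0)$. Then there are $c,h_0,t_0>0$ and, for large $p$, probability measures $\nu_p$ on $[t_0,\infty)$ such that*

$$\Big|\int e^{-pth}\,d\nu_p(t)-e^{p\phi_p(h)}\Big|\le e^{-cp}\qquad(0\le h\le h_0).$$

*Proof.* Put $t_p=-\phi_p'(0)$, $v=\phi''(0)$ and $\psi(\zeta)=\phi_p(\zeta)+t_p\zeta$. Fix $\delta>0$ so small that, for large $p$, we have $|\psi''-v|\le v/2$ on $|\zeta|\le2\delta$ and $\eta:=v\delta/20\le t_p/2$. For real $|\xi|,|y|\le\delta$, Taylor's theorem gives

$$0\le\psi(\xi)\le v\xi^2,\qquad\operatorname{Re}\psi(\xi+iy)\le\psi(\xi)-vy^2/4. \tag{7}$$

Define

$$\varrho(s)=\frac p{2\pi i}\int_{-i\delta}^{i\delta}e^{p(\psi(\zeta)+s\zeta)}d\zeta,\qquad|s|\le\eta. \tag{8}$$

This is real by conjugation symmetry. For $|\xi|\le\delta/10$, let $\Gamma_\xi$ be the polygonal path through $-i\delta,\ \xi-i\delta,\ \xi+i\delta,\ i\delta$. On its horizontal sides, (7) gives $\operatorname{Re}(\psi+s\zeta)\le-v\delta^2/5$.

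*Positivity.* Since $\psi''\ge v/2$ on the real segment, $\psi'(\xi)=-s$ has a solution with $|\xi|\le\delta/10$. Move the contour in (8) to $\Gamma_\xi$. By (7) and Laplace's method, the vertical side contributes

$$(1+o(1))\sqrt{\frac p{2\pi\psi''(\xi)}}\;e^{p(\psi(\xi)+s\xi)},$$

uniformly in $s$. Since $\psi(\xi)+s\xi\ge-v\delta^2/200$, this dominates the horizontal sides. Hence $\varrho>0$ for large $p$.

*Laplace transform.* Let $\xi_1=\eta/(2v)$ and $h_0=\xi_1/4$. For $0\le h\le h_0$, integrating first in $s$ gives

$$\int_{-\eta}^\eta\varrho(s)e^{-psh}ds=\frac1{2\pi i}\int_{\Gamma_{\xi_1}}\frac{e^{p\psi(\zeta)}}{\zeta-h}\Big[e^{p\eta(\zeta-h)}-e^{-p\eta(\zeta-h)}\Big]d\zeta .$$

Move the first term to $\Gamma_{-\xi_1}$, collecting the residue $e^{p\psi(h)}$. By (7), $\operatorname{Re}(\psi\mp\eta\zeta)\le-\eta\xi_1/2$ on $\Gamma_{\pm\xi_1}$. Also $\eta h\le\eta\xi_1/4$, and $|\zeta-h|\ge3\xi_1/4$ on both paths. Therefore

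$$\int_{-\eta}^\eta\varrho(s)e^{-psh}ds=e^{p\psi(h)}+O(e^{-p\eta\xi_1/4}).$$

At $h=0$, this shows that the mass of $\varrho$ is exponentially close to one. Let $\nu_p$ be the law of $t_p+s$, where $s$ has density proportional to $\varrho$. Multiplying by $e^{-pt_ph}\le1$ and normalizing proves the claim. □

**Algorithm 1** Quaternion Fourier features

> **Input:** $a$, a sufficiently large degree $p$, and a width $k$ as above.
> **Output:** a unit feature $f$ of width $k$.
>
> 1. Draw $t\sim\nu_p$, using the density (8).
> 2. Draw $\mathbf w_1,\mathbf w_2\in\mathbb R^d$ and $W_1,\dots,W_m\in\mathbb R^{3\times d}$ with independent standard Gaussian entries.
> 3. Put $\theta_l=\sqrt{pt}\,\langle\mathbf w_l,\mathbf x\rangle$. If $k=3$, let $v(\mathbf x)=(\cos\theta_1,\sin\theta_1,0)$. If $k=4$, let $v(\mathbf x)=(\cos\theta_1,\sin\theta_1,\cos\theta_2,\sin\theta_2)/\sqrt2$.
> 4. Return $f(\mathbf x)=M_k(W_m\mathbf x)\cdots M_k(W_1\mathbf x)\,v(\mathbf x)$.

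## 4 Approximation error

**Theorem 3.** *Let $k=4$ and $a\ge2$, or $k=3$ and $a\ge7/3$. There are $c>0$ and $p_0$, independent of $d$, such that for all $p\ge p_0$ and all $d$, Algorithm 1 satisfies*

$$\sup_{\mathbf x,\mathbf y\in\mathcal S^{d-1}}|\hat K-K|\le e^{-cp},\qquad L(f)\le e^{-2cp}.$$

*Proof.* Let $\Lambda(h)=\int e^{-pth}d\nu_p(t)$, so that $E\langle v(\mathbf x),v(\mathbf y)\rangle=\Lambda(h)$. The vectors $W_i\mathbf x$ and $W_i\mathbf y$ are $(1-h)$-correlated. Averaging over $W_m,\dots,W_1$ in turn, Lemma 4 gives

$$\hat K=B_k(1-h)^m\Lambda(h).$$

For $h\le h_0$, we have $K=B_k(1-h)^me^{p\phi_p(h)}$ and $|B_k|\le1$, so Lemma 5 bounds the error. For $h_0\le h\le2$, both kernels are exponentially small: $|\hat K|\le e^{-pt_0h_0}$ and $0\le K\le e^{-p\lambda h_0}$. The bound on $L$ follows from the uniform bound. □

At these widths, some bias must remain. The reason is a result of Wood.

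**Theorem 4.** *(Wood [15]) If $n$ is a power of two, every polynomial map $\mathcal S^n\to\mathcal S^{n-1}$ is constant.*

**Corollary 2.** *For $d\ge5$ and $p\ge1$, no unit feature of width at most four has $\hat K=K$.*

*Proof.* Suppose $\hat K=K$. For each spherical harmonic $P$ of degree above $p$,

$$E\Big|\int fP\Big|^2=\iint K\,P(\mathbf x)P(\mathbf y)=0 .$$

Almost surely, then, $f$ agrees almost everywhere with a polynomial map into $\mathcal S^3$. By Theorem 4, that map is constant on every great $\mathcal S^4$, and hence constant. This forces $K=1$ almost everywhere, a contradiction. □

## 5 Variance and cost

**Variance.** For a Gaussian kernel with value $K$, sine–cosine features with $D$ coordinates have variance $(1-K^2)^2/D$. The shifted cosines used by SRF have variance at least as large [16]. Asymptotically, the quaternion features match or improve on this.

**Proposition 2.** *Let $k=4$ and fix $a\ge2$. As $p\to\infty$, the map $Z$ built from Algorithm 1 satisfies, uniformly in $d,D,\mathbf x,\mathbf y$,*

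$$D\operatorname{Var}\langle Z(\mathbf x),Z(\mathbf y)\rangle\le(1-K^2)^2+o(1).$$

*Proof.* Let $R_u$ be the rotation of $\mathbb R^3$ given by a unit quaternion $u$. Then $4\langle u,u'\rangle^2=1+\operatorname{tr}(R_u^TR_{u'})$. A direct calculation gives $4E\langle v(\mathbf x),v(\mathbf y)\rangle^2=1+2\Lambda(2h)+\Lambda(4h)$. Since $u\mapsto R_u$ is multiplicative, Lemma 4 with $\epsilon^2=\log2$ gives

$$D\operatorname{Var}=1+B_3(1-h)^m\,[2\Lambda(2h)+\Lambda(4h)]-4\hat K^2 .$$

Write $h=s/p$, $\alpha=e^{-\kappa b_1s/3}$ and $\beta=e^{-(\lambda-\kappa b_1)s}$, where $b_1=B_4'(1)$. Uniformly for bounded $s$, we have $K,\hat K\to\alpha^3\beta$, $B_3(1-h)^m\to\alpha^8$ and $\Lambda(jh)\to\beta^j$. Hence

$$D\operatorname{Var}-(1-K^2)^2\to-\alpha^6\beta^2(1-\alpha^2)\big[2-\alpha^2\beta^2(1+\alpha^2)\big]\le0 .$$

For $s\ge s_0$, both $D\operatorname{Var}$ and $(1-K^2)^2$ equal $1+O(e^{-cs_0})$. Let $s_0\to\infty$. □

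**Computational cost.** A feature of width four uses $3\lceil\kappa p\rceil+2$ projections, so evaluating $Z$ takes $O((1+\kappa p)dD)$ operations. At $a=4$, the default in [2], condition (6) allows $\kappa=1/40$. This amounts to one rotation for every forty degrees. Our guarantees are asymptotic in $p$, and we have not tested the method at small degrees.

## 6 Conclusion

For large degree and $d/p\to\infty$, arbitrary phase functions improve the SRF error bound by exactly a factor of $7/2$. Unit quaternions reduce the bias from order $1/p$ to $e^{-cp}$ in every dimension, with no asymptotic increase in variance. For $a\ge7/3$, three is therefore the smallest width that achieves exponentially small bias in all dimensions. We leave open whether three coordinates suffice for $2\le a<7/3$, and whether a fixed width can give faster than exponential decay.

# Supplementary Material

## 1 Proof of Lemma 3

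Let $X'_\perp$ be the component of $X'$ orthogonal to $X$. Put $R=|X'_\perp|/|X|$ and $S=\langle X,X'\rangle/|X|^2$. Then $R^2$ is a ratio of independent $\chi^2_{d-1}$ and $\chi^2_d$ variables, so

$$ER^2=1+O(1/d),\qquad E(R^2-1)^2=O(1/d),\qquad ES^2=O(1/d).$$

Let $\Omega=\{|R^2-1|+|S|\le p^{-1/4}\}$. Since $d\ge p$ eventually, Gaussian and chi-square tail bounds give $\Pr(\Omega^c)\le Ce^{-c\sqrt p}$.

The vector $Y$ is a positive multiple of $X+sX'$, where $s=\sqrt{e^{2t}-1}$. For $u\le\log p$ we have $s=o(1)$, and on $\Omega$,

$$z_u^2=2-\frac2{\sqrt{1+y^2}},\qquad y=\frac{sR}{1+sS}.$$

Here $dz_u/dy$ and $dy/ds$ are $1+o(1)$, while $ds/du=(1+o(1))\sqrt{2/\mu}$. Since $\sqrt{2/\mu}=a/\sqrt p$, this proves the derivative claim.

Next, use $z_u^2=y^2-\frac34y^4+O(y^6)$ and $s^2=2t+2t^2+O(t^3)$. On $\Omega$, the quantity $v=pz_u^2/a^2$ satisfies

$$v=u^2R^2-\frac{u^4}{2\mu}+(1+u^6)\,O\Big(\frac1{p^2}+\frac{|R^2-1|}p+\frac{|S|}{\sqrt p}\Big).$$

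Because $d/p\to\infty$, it follows that

$$E[(v-u^2)1_\Omega]=-\frac{u^4}{2\mu}+(1+u^6)\,o(1/p),\qquad E[(v-u^2)^21_\Omega]=(1+u^{12})\,o(1/p).$$

Finally, $K(z_u)=\varphi(v)$ with $\varphi(v)=(1-v/p)^p$. Uniformly on $[0,p]$,

$$\varphi(v)=e^{-v}\Big(1-\frac{v^2}{2p}\Big)+O(p^{-2}),\qquad\varphi'(v)=-e^{-v}+O(1/p),\qquad|\varphi''|\le1 .$$

Expanding $\varphi$ about $u^2$ and taking expectations proves the lemma. □

## 2 The constants in Lemma 4

Since $B_k$ generates the spectrum of $M_k$,

$$b_1=\langle M_k,NM_k\rangle,\qquad b_2=b_1^2+b_1-\|NM_k\|^2 .$$

Put $r=|X|$, $\hat X=X/r$, $y=\epsilon^2$, and

$$\sigma=\frac{\sin^2\epsilon r}{r^2},\qquad\tau=\epsilon\Big(\frac2r-r\Big)-\frac{\sin2\epsilon r}{r^2}.$$

In polar coordinates, $-N=\partial_r^2+(2/r-r)\partial_r+r^{-2}\Delta_{\mathcal S^2}$, and $\Delta_{\mathcal S^2}\hat X=-2\hat X$. This gives

$$\bar Q\,NQ=y+2\sigma-\tau\hat X .$$

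The quaternions $\xi_i=\bar Q\,\partial_iQ$ are imaginary. Differentiating in radial and tangential directions shows that $\Sigma=\sum_i\xi_i\xi_i^T$ has eigenvalues $y,\sigma,\sigma$. For imaginary $\xi$ and $v$, we have $\xi v\xi=|\xi|^2v-2\langle\xi,v\rangle\xi$. The product rule therefore gives

$$M_3^T(NM_3)v=4\big((y+2\sigma)I-\Sigma\big)v-2\tau\,\hat X\times v .$$

Symmetric and skew-symmetric matrices are orthogonal, so

$$\begin{aligned}B_4'(1)&=E(y+2\sigma),&\|NM_4\|^2&=E[(y+2\sigma)^2+\tau^2],\\ B_3'(1)&=\tfrac83E(y+2\sigma),&\|NM_3\|^2&=\tfrac83E[4y^2+8y\sigma+12\sigma^2+\tau^2].\end{aligned}$$

This proves part 3.

For even $\varphi$, we have $E\varphi(r)=E[G^2\varphi(G)]$, where $G$ is a standard normal variable. Integrating $E\cos bG=e^{-b^2/2}$ once and twice in $b$ gives

$$I_1(b):=E\frac{\sin bG}G=\int_0^be^{-t^2/2}dt,\qquad I_2(b):=E\frac{1-\cos bG}{G^2}=bI_1(b)-1+e^{-b^2/2}.$$

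With $\gamma=e^{-2y}$, we obtain $E\sigma=(1-\gamma)/2$ and $E\sigma^2=\frac12I_2(2\epsilon)-\frac18I_2(4\epsilon)$. Also,

$$\begin{aligned}E(\tau^2+4\sigma^2)&=E\Big[y(2-G^2)^2-2\epsilon(2-G^2)\frac{\sin2\epsilon G}G+\frac{4\sin^2\epsilon G}{G^2}\Big]\\&=3y-4\epsilon I_1(2\epsilon)+4y\gamma+2I_2(2\epsilon)\\&=3y+4y\gamma-2+2\gamma .\end{aligned}$$

For $k=4$, this gives $b_1=y+1-\gamma$ and $b_2=4-2y-(5+4y)\gamma+\gamma^2$. Setting $y=\log2$ and $\gamma=1/4$ gives the values in part 1. The inequality $b_2>b_1/2$ is equivalent to $\log2<39/56$, which holds.

For $k=3$,

$$b_1=\tfrac83(y+1-\gamma),\qquad\|NM_3\|^2=\tfrac83\big(4y^2+7y-2+2\gamma+8E\sigma^2\big).$$

At $\epsilon=3/5$, to within $10^{-5}$, we have $\gamma=0.48675$, $I_2(1.2)=0.64460$ and $I_2(2.4)=2.01477$. Hence $E\sigma^2<0.0705$, $2.328<b_1<2.329$ and $\|NM_3\|^2<6.87$. It follows that $b_2>0.877$ and $b_2/b_1>0.37$, proving part 2. □
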